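# Tight Dependence on the Number of Next States in Communicating MDPs with Changing Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a communicating MDP whose unknown dynamics is shared by $m$ tasks, with rewards announced by an adaptive adversary. Let $\Gamma_1\ge\dots\ge\Gamma_{SA}\ge2$ bound the numbers of next states of the state-action pairs, and let $H$ bound the span of the optimal biases. We show that, for large $T$, the minimax regret is $\widetilde\Theta\big(\sqrt{HT\sum_i\min\{m,\Gamma_i,\sqrt{i\Gamma_i}\}}\big)$, and we attain it in polynomial time. UCRL2B attains this rate when all the $\Gamma_i$ are equal and at most $m$, because the diameter enters its regret only through lower-order terms.

## 1 Introduction

Fruit et al. (2020) bounded the regret of UCRL2B by $\widetilde O\big(\sqrt{DT\sum_{s,a}\Gamma(s,a)}+D^2S^2A\big)$, where $D$ is the diameter and $\Gamma(s,a)$ is the number of next states of $(s,a)$. For one fixed reward, other algorithms achieve the leading term $\sqrt{HSAT}$, where $H\le D$ is the bias span (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026).

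UCRL2B pays for the supports because its confidence set protects against all bias vectors at once, including those chosen after seeing the data. We ask whether $\sum_{s,a}\Gamma(s,a)$ is the right price for this protection. To make the question precise, we let an adversary who sees the past announce $m$ successive reward functions. With the supports sorted by decreasing size, the right price turns out to be

$$C_m:=\sum_{i=1}^{SA}\min\big\{m,\ \Gamma_i,\ \sqrt{i\,\Gamma_i}\big\}.\tag{1}$$

If all supports have size $\Gamma$, then $C_m=SA\min\{m,\Gamma\}$. In the worst case, nothing transfers between the first $\Gamma$ tasks, and from then on UCRL2B is optimal.

For unequal supports, the price of a pair depends on its rank. Take $m\ge S$, with $K\le S$ pairs of full support and all others of support two. Then $C_m\asymp K^{3/2}\sqrt S+SA$, whereas $\sum_i\Gamma_i\asymp KS+SA$. The resulting regret bounds can differ by a factor $S^{1/6}$.

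The closest work is that of Wu et al. (2021), on episodic MDPs with adversarial preferences. They give upper and lower bounds with an extra factor of up to $\sqrt S$, the latter by a reduction from reward-free exploration (Jin et al., 2020). The observation that adaptive rewards are costly in dense models is therefore theirs. Their bounds do not depend on the supports or on the number of changes. Cheung (2019) runs a variant of UCRL2 on history-dependent rewards to optimize concave objectives.

## 2 Preliminaries

Let $p$ be a communicating kernel with $S\ge2$ states, $A$ actions and diameter at most $D$. For a pair $z=(s,a)$, we write $p_z$ for the law of the next state and $\Gamma(z)$ for the size of its support. The sorted values of $\Gamma(z)$ are $\Gamma_1\ge\dots\ge\Gamma_{SA}$.

For $h\in\mathbb R^S$, let $p_zh$ and $\mathbb V_z(h)$ be the mean and variance of $h$ under $p_z$, and let $sp(h)=\max h-\min h$. We often use $\mathbb V_z(h+h')\le2\mathbb V_z(h)+2\mathbb V_z(h')$, and $\mathbb V_z(\varphi\circ h)\le c^2\mathbb V_z(h)$ for $c$-Lipschitz $\varphi$.

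For every reward function $r$ with values in $[0,1]$, the optimality equation

$$g^\star+h^\star(s)=\max_a\{r(s,a)+p_{s,a}h^\star\}\tag{2}$$

has a solution in which $g^\star\in[0,1]$ is the optimal gain and $sp(h^\star)\le D$ (Puterman, 1994; Bartlett and Tewari, 2009). We fix one such solution for each $r$.

**Learning Problem.** At step $t$ the adversary announces a reward function $r_t$. The learner then plays $z_t=(s_t,a_t)$ and observes $s_{t+1}\sim p_{z_t}$. The adversary may use $p$, the whole past and private randomness. The sequence $r_1,\dots,r_T$ must be constant on each of at most $m$ intervals, called *tasks*.

Let $(g_t^\star,h_t^\star)$ solve (2) for $r_t$. We assume $sp(h_t^\star)\le H$ for some $H\in[1,D]$, which is no restriction when $H=D$. The regret of an algorithm $\mathfrak A$ is

$$\Delta(\mathfrak A,T)=\sum_{t=1}^T\big(g_t^\star-r_t(z_t)\big).$$

We denote by $\mathcal F_t$ the history just before $s_{t+1}$ is drawn, and we set $n^+=\max\{1,n\}$. The symbols $\lesssim$ and $\gtrsim$ hide numerical constants. Throughout, $L=\ln(8S^2AT^2/\delta)$. It exceeds $3$, $1+\log_2T$, $1+\log_2S$ and $1+\ln(SA)$.

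## 3 PCRL

PCRL (principal-component reinforcement learning) gives up protection against all bias vectors. For a pair with a large support, it finds the few directions in which its own bias vectors have often pointed, and it re-estimates the kernel along them from fresh samples. Its inputs are $T,D,m,\delta$ and a parameter $0<\lambda\le1/(256D)$. It does not know the supports.

**Phases.** Each pair $z$ goes through phases. A phase has a fixed sample size $n$, a fixed empirical distribution $\widehat p$ of $n$ transitions from $z$, and an integer *width* $k$. Before the first visit, $n=0$ and $k=1$.

- A pair is initially *pooled*. It opens a phase whenever its total number of visits $n$ becomes a power of two, and $\widehat p$ uses all these visits. Let $d$ be the support size of $\widehat p$, rounded down to a power of two. If $z$ is the $i$-th distinct pair to obtain this value of $d$, the phase has *label* $(i,d)$ and width $k=\min\{d,\lceil\sqrt{id}\,\rceil\}$. The phase is *compressed* if $k<d$.
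- If this rule gives $k>m$, the pair instead becomes *task-wise* for good. From then on $k=1$, and $n$ is the number of visits during the current task, rounded down to a power of two (or $0$). The distribution $\widehat p$ uses the first $n$ of these visits. A phase opens at the switch and whenever $n$ or the task changes.

**Directions.** Consider a phase with $n\ge1$, and let $\widehat{\mathcal S}$ be the support of $\widehat p$. Let $\mathbb H$ be the space of functions $\varphi$ that vanish outside $\widehat{\mathcal S}$ and satisfy $\widehat p\varphi=0$, with inner product $\langle\varphi,\varphi'\rangle=\widehat p(\varphi\varphi')$. For $h\in\mathbb R^S$, define $\bar h=(h-\widehat ph)\mathbf 1_{\widehat{\mathcal S}}\in\mathbb H$. Then $\|\bar h\|^2$ is the empirical variance of $h$.

The phase keeps a list $e_1,e_2,\dots$ of orthonormal vectors of $\mathbb H$, and $P$ denotes the projection onto their span. The list starts empty. It grows only in compressed phases, by step 4 of Fig. 1.

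Let $n_j$ be the number of visits to $z$ after the step that created $e_j$, rounded down to a power of two (or $0$). Let $\widehat c_j$ be the average, over the first $n_j$ of these visits, of the value of $e_j$ at the next state, clipped to $[-\sqrt{n_j},\sqrt{n_j}]$. We set $\widehat c_j=0$ if $n_j=0$. The model and the bonus of $z$ are

$$\widehat\xi=\sum_j\widehat c_je_j,\qquad\widetilde p_z\propto\widehat p\cdot(1+\widehat\xi)_+,\qquad b(z)=2^{11}L^2\Big(\frac{\beta}{n^+}+\frac Q\lambda\Big),\tag{3}$$

where $\beta=k/\lambda+DS$ and $Q=\sum_j1/n_j^+$. If $n=0$, then $\widetilde p_z$ is arbitrary.

**Planning.** We use span truncation (Fruit et al., 2018) in discounted form (Hong et al., 2025). Let

$$\mathcal Lh(s)=\max_a\{r_t(s,a)+b(s,a)+\widetilde p_{s,a}h\},\qquad\operatorname{clip}(v)=\min\{v,\ \min v+D\}.$$

Starting from $0$, iterate the contraction $v\mapsto\operatorname{clip}\big(\mathcal L((1-1/T)v)\big)$ until two successive iterates are within $D/T$ in sup norm. This takes $\widetilde O(T)$ iterations. Return the last iterate $h$ and $g=(\min h-D)/T$.

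Clearly $sp(h)\le D$. The vector that was clipped last lies between $\mathcal Lh-g-3D/T$ and $\mathcal Lh-g$. Hence

$$g+h\le\mathcal Lh,\qquad\text{and}\qquad g+h(s)\ge\mathcal Lh(s)-\frac{3D}T\ \text{ whenever }h(s)<\min h+D.\tag{4}$$

> **For** $t=1,\dots,T$ **do**
>
> 1. Receive $r_t$. Update the phases and the quantities in (3).
> 2. If $t=1$, or if the reward, a phase, a list or some $n_j$ has changed, start a new *episode* and recompute $(g,h)$. Call the current values $(g_t,h_t)$.
> 3. Play an action attaining $\mathcal Lh_t(s_t)$ and observe $s_{t+1}$.
> 4. In every current compressed phase, whether or not its pair was played, update an operator $G$ on $\mathbb H$, which is $0$ when the phase opens:
>    - Set $x_t=(I-P)\bar h_t/\|\bar h_t\|$, with $x_t=0$ if $\bar h_t=0$. Set $G\leftarrow G+x_t\otimes x_t$.
>    - If the top eigenvalue $\nu$ of $G$ is at least $T/k$, append a corresponding unit eigenvector $e$ to the list and set $G\leftarrow G-\nu\,e\otimes e$.

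*Figure 1: The PCRL algorithm.*

**Regret Bounds.** Our main result is the following.

**Theorem 1.** *Let $C\ge C_m$ and $\lambda=\min\{1/(256D),\,L\sqrt{C/(HT)}\}$. Against any adversary, with probability at least $1-\delta$,*

$$\Delta(\mathrm{PCRL},T)\lesssim L^4\sqrt{HCT}+L^5DSC+Dm.$$

*PCRL uses polynomially many arithmetic operations and eigendecompositions.*

UCRL2B also applies to this problem. It uses the announced reward in place of its reward intervals, and it starts a new episode with each task. It needs no knowledge of $H$, $D$, $m$ or $T$.

**Theorem 2.** *Against any adversary, with probability at least $1-\delta$,*

$$\Delta(\mathrm{UCRL2B},T)\lesssim L\sqrt{HT\textstyle\sum_z\Gamma(z)}+L^2DS^2A+Dm.$$

*The bound also holds, with $m=1$, for the unmodified algorithm with one unknown stochastic reward in $[0,1]$.*

In the setting of Fruit et al. (2020), this replaces $D$ by $H$ in the leading term and $D^2$ by $D$ in the second term.

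**Theorem 3.** *There is a numerical constant $S_0$ such that the following holds. Let $S\ge S_0$, $A\ge4$, $m\ge1$, $H\ge8\log_2S$ and $T\ge HS^2A$. Let $S\ge\Gamma_1\ge\dots\ge\Gamma_{SA}\ge2$ be integers. For every algorithm $\mathfrak A$, there are a kernel of diameter at most $H$, whose $i$-th largest support has size at most $\Gamma_i$ for all $i$, and an adversary with at most $m$ tasks, such that*

$$\mathbb E\,\Delta(\mathfrak A,T)\gtrsim\frac{\sqrt{HC_mT}}{\ln(SA)}.$$

Under these conditions, Thm. 1 with $\delta=1/T$ shows that the minimax regret is $\widetilde\Theta(\sqrt{HC_mT})$ once $T\ge D^2(S^2C_m+m^2)/H$. We make no claim of optimality for the logarithmic factors or the lower-order terms.

## 4 Regret analysis for PCRL and UCRL2B

The proof of Thm. 1 has three ingredients.

1. A potential function shows that model errors proportional to the variance of the bias are tolerable, even when they destroy optimism.
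2. Step 4 ensures that the part of the empirical error that is not re-estimated is rarely aligned with $h_t$, whatever the adversary does.
3. Up to logarithms, a compressed phase costs $k/\lambda$ in bonuses and $\lambda HTd/k^2$ in model error. The choice $k\approx\sqrt{id}$ makes the second cost a harmonic series in $i$.

Bonuses of order $1/n$ and approximate optimism come from the episodic analysis of Lee and Oh (2025). The split $h=h^\star+(h-h^\star)$ is standard (Azar et al., 2017; Zamir et al., 2026). Talebi and Maillard (2018) obtained bounds in terms of the variance of $h^\star$ for KL-UCRL in ergodic MDPs. We telescope a squared bias as Fruit et al. (2020) do. Step 4 is the online PCA update of Boutsidis et al. (2015), used here to decide what to re-estimate.

We use the following form of the inequality of Freedman (1975). It follows from Markov's inequality and $e^x\le1+x+x^2$ for $x\le1$.

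**Proposition 4.** *Let $\gamma>0$, and let $X_1,\dots,X_n\le1/\gamma$ be martingale differences with conditional variances $V_1,\dots,V_n$. With probability at least $1-e^{-L}$, we have $\sum_tX_t\le\gamma\sum_tV_t+L/\gamma$.*

### 4.1 From $D$ to $H$: A potential function

Let $f=\max h^\star-h^\star$, which takes values in $[0,H]$. By (2), $f(s)-p_zf\le1$ for every $z=(s,a)$. Therefore

$$\mathbb V_z(h^\star)\le p_z(f-f(s))^2\le p_zf^2-f(s)^2+2H.\tag{5}$$

Given $h_t$ and a weight $W_t$, define

$$\sigma_t(z):=W_t\mathbb V_z(h_t^\star)+\frac{\mathbb V_z(h_t-h_t^\star)}{16D}.$$

The first lemma applies to any algorithm.

**Lemma 5.** *Fix $\lambda>0$, and let $g_t,h_t,W_t$ and $B_t\ge0$ be $\mathcal F_t$-measurable. Outside an event of probability $e^{-L}$, the following implication holds. If $(r_t,h_t,W_t)$ is constant on each of $n_{\rm ep}$ intervals covering $\{1,\dots,T\}$, and for all $t$*

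$$sp(h_t)\le D,\qquad\lambda\le W_t\le\frac1{32D},\qquad g_t+h_t(s_t)\le r_t(z_t)+p_{z_t}h_t+B_t+\sigma_t(z_t),\tag{6}$$

*then*

$$\Delta(\mathfrak A,T)\le\sum_{t=1}^T\big[2(g_t^\star-g_t)_++2B_t+6HW_t\big]+4Dn_{\rm ep}+\frac{2L}\lambda.$$

*Proof.* Fix a step at which (6) holds, and drop the indices $t$ and $z_t$. Let $u=h-h^\star$, shifted to take values in $[0,2D]$. The gap $\Lambda=g^\star+h^\star(s)-r-ph^\star$ is nonnegative, and (6) gives

$$\Lambda\le(g^\star-g)_++B+W\mathbb V(h^\star)+\frac{\mathbb V(u)}{16D}+pu-u(s).$$

Let $F=u+u^2/(4D)$ and $\kappa=1+u(s)/(2D)\in[1,2]$. Expanding the square gives

$$pF-F(s)\ge\kappa\,(pu-u(s))+\frac{\mathbb V(u)}{4D}.$$

Since $\Lambda\le\kappa\Lambda$, we obtain

$$\Lambda\le2(g^\star-g)_++2B+2W\mathbb V(h^\star)+pF-F(s)-\frac{\mathbb V(u)}{8D}.$$

Now $g^\star-r=\Lambda-(pf-f(s))$. Set $\Psi=F-f+3Wf^2$ and apply (5) with weight $3W$:

$$g^\star-r\le2(g^\star-g)_++2B+6HW+p\Psi-\Psi(s)-W\mathbb V(h^\star)-\frac{\mathbb V(u)}{8D}.\tag{7}$$

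Here $F$ is a $2$-Lipschitz function of $u$ with values in $[0,3D]$, and $-f+3Wf^2$ is a $1$-Lipschitz function of $f$. Thus $sp(\Psi)\le4D$ and $\mathbb V(\Psi)\le8\mathbb V(u)+2\mathbb V(h^\star)$. The last two terms of (7) therefore sum to at most $-\frac\lambda2\mathbb V(\Psi)$.

Apply Prop. 4 with $\gamma=\lambda/2$ to $X_t=p_{z_t}\Psi_t-\Psi_t(s_{t+1})$, replaced by $0$ when (6) fails. The remaining sum $\sum_t(\Psi_t(s_{t+1})-\Psi_t(s_t))$ telescopes on each interval, so it is at most $4Dn_{\rm ep}$. ∎

The second lemma bounds the loss of optimism in PCRL.

**Lemma 6.** *Suppose that $0\le W_t\le1/(32D)$ and that*

$$|(p_z-\widetilde p_z)h_t|\le b(z)+\sigma_t(z)\quad\text{for all }z.\tag{8}$$

*Then $g_t^\star-g_t\le4HW_t+3D/T$.*

*Proof.* Drop the index $t$. Let $h'=h^\star+2Wf^2$. This is a $1$-Lipschitz function of $f$, so $sp(h')\le D$.

Let $s$ minimize $y=h-h'$. If $h(s)=\min h+D$, then any minimizer of $h$ also minimizes $y$. We may therefore assume $h(s)<\min h+D$. Let $z=(s,a)$ attain the maximum in (2). By (4), (8) and then (5),

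$$g+\frac{3D}T\ge r(z)+p_zh-h(s)-\sigma(z)\ge g^\star-4HW+W\mathbb V_z(h^\star)+p_zy-y(s)-\frac{\mathbb V_z(y+2Wf^2)}{16D}.$$

Since $0\le y-y(s)\le2D$, we have $\mathbb V_z(y)\le2D(p_zy-y(s))$. Also $\mathbb V_z(2Wf^2)\le16W^2H^2\mathbb V_z(h^\star)$. The last fraction is thus at most $p_zy-y(s)+W\mathbb V_z(h^\star)$, which proves the claim. ∎

### 4.2 From $\Gamma_i$ to $\sqrt{i\Gamma_i}$: Bounding the model error

For a phase of $z$ with $n\ge1$, let $\xi\in\mathbb H$ be the vector with $\langle\xi,\varphi\rangle=p_z\varphi$ for all $\varphi\in\mathbb H$. It represents the error of $\widehat p$, and it does not change during the phase. The next lemma is proved in App. A.

**Lemma 7.** *There is an event $E$ of probability at least $1-7\delta/8$ on which the following holds at all times, in every phase with $n\ge1$. For all $h$ with $sp(h)\le2D$,*

$$|(p_z-\widehat p)h-\langle\xi,\bar h\rangle|\le\frac{6DSL}n,\qquad\|\bar h\|^2\le2\mathbb V_z(h)+\frac{32D^2SL}n.\tag{9}$$

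*Moreover,*

$$\|\xi\|^2\le\frac{16L^2|\widehat{\mathcal S}|}n,\qquad\|\widehat\xi-P\xi\|^2\le36L^2Q.\tag{10}$$

*If the pair is task-wise, then also*

$$|(p_z-\widehat p)h_t^\star|\le\lambda\mathbb V_z(h_t^\star)+\frac L{\lambda n}.\tag{11}$$

The guarantee of step 4 is deterministic. This is why the dependence of $h_t$ on the data and on the adversary does no harm.

**Lemma 8.** *A compressed phase creates at most $k$ directions, and they are orthonormal. Summing over all steps during which the phase is open,*

$$\sum_t\langle\xi,x_t\rangle^2\le\|\xi\|^2\,(T/k+1).$$

*Proof.* We show by induction that after each update $G$ is positive semidefinite, has norm less than $T/k$, and vanishes on every $e_j$.

Since $x_t\perp e_j$, the operator $G+x_t\otimes x_t$ still vanishes on every $e_j$. A new direction is therefore orthogonal to the old ones. The top eigenvalue of this operator is at most $T/k+1$, because $\|x_t\|\le1$. By interlacing, all its other eigenvalues are less than $T/k$. This completes the induction.

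At the end of the phase,

$$\sum_tx_t\otimes x_t=G+\sum_j\nu_j\,e_j\otimes e_j,\qquad T/k\le\nu_j\le T/k+1.$$

The terms on the right act on orthogonal subspaces, so the sum has norm at most $T/k+1$. Its trace is at most $T$, so there are at most $k$ directions. ∎

For any pooled pair $z$ with $n\ge1$, define $x_t$ by the formula in Fig. 1, and set

$$w_t(z)=\frac{n\langle\xi,x_t\rangle^2}{2^{12}L^2\beta}.$$

For the other pairs, set $w_t(z)=0$. Let $W_t=4(\lambda+\max_zw_t(z))$. This weight is constant within each episode.

**Lemma 9.** *On $E$, for all $t$, we have $\lambda\le W_t\le1/(32D)$ and (8) holds. Moreover, $\sum_tW_t\lesssim\lambda(L^3T+LS^2A)$.*

*Proof.* By (10) and $\beta\ge DS$, we have $w_t(z)\le1/(256D)$. This gives the range of $W_t$. If $n=0$, then (8) holds because $b(z)\ge D$. Assume now that $n\ge1$, and drop the index $t$.

*Pooled pairs.* The signed measure $q=\widehat p\cdot(1+\widehat\xi)$ has total mass one, and $(q-\widehat p)h=\langle\widehat\xi,\bar h\rangle$. Since $(-1-x)_+\le x^2/4$, its negative part has mass at most $\|\widehat\xi\|^2/4$. The positive and negative parts of $\widetilde p_z-q$ each have this same mass. By (10),

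$$|(\widetilde p_z-q)h|\le\frac D4\|\widehat\xi\|^2\le\frac{8DSL^2}n+18DL^2Q.$$

Write $\xi-\widehat\xi=(I-P)\xi+(P\xi-\widehat\xi)$. By (10) and the AM-GM inequality,

$$|\langle\xi-\widehat\xi,\bar h\rangle|\le\big(|\langle\xi,x\rangle|+6L\sqrt Q\big)\|\bar h\|\le(w(z)+\lambda)\|\bar h\|^2+\frac{2^{10}L^2\beta}n+\frac{9L^2Q}\lambda.$$

By (9),

$$(w(z)+\lambda)\|\bar h\|^2\le\frac W2\mathbb V_z(h)+\frac{DSL}n\le\sigma(z)+\frac{DSL}n.$$

Adding these bounds and the first error in (9) gives (8).

*Task-wise pairs.* Here $\widetilde p_z=\widehat p$. Let $u=h-h^\star$. By (9) and (10),

$$|(p_z-\widehat p)u|\le\frac{\|\bar u\|^2}{32D}+8D\|\xi\|^2+\frac{6DSL}n\le\frac{\mathbb V_z(u)}{16D}+\frac{135DSL^2}n.$$

Adding (11) gives (8).

*Sum of the weights.* In a pooled phase with label $(i,d)$, we have $|\widehat{\mathcal S}|<2d$ and $\beta\ge k/\lambda$. If $k=d$, then (10) gives $w_t(z)\le\lambda$. If $k<d$, then $k^2\ge id$, and Lem. 8 bounds the sum over the phase:

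$$\sum_tw_t(z)\le\frac{\lambda d}k\Big(\frac Tk+1\Big)\le\lambda\Big(\frac Ti+S\Big).$$

Now $W_t$ is at most $8\lambda$ plus four times the sum of $w_t(z)$ over the compressed phases. There are at most $L$ values of $d$. Each label belongs to one pair, and a pair opens at most $L$ pooled phases. Since $\sum_{i\le SA}1/i\le L$, the claim follows. ∎

### 4.3 Completing the regret bound of Thm. 1

We first bound the total width of all phases. Let $\kappa_i$ be the $i$-th term of (1). If the label $(i,d)$ occurs, then at least $i$ pairs have support size at least $d$, so $d\le\Gamma_i$.

- A pooled phase with this label has $k\le2\kappa_i$. Pooled phases therefore have total width at most $2L^2C_m$.
- If the label makes its pair task-wise, then $m\le\kappa_i$. That pair has at most $(L+1)m$ further phases, each of width one. Such phases have total width at most $L(L+1)C_m$.
- The initial phases have total width $SA\le C_m$.

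Hence $\sum_{\rm phases}k\le4L^2C_m$. This also bounds the number of phases.

During a phase, the pair is played at most $n^+$ times. Each direction adds at most $L+1$ to the sum of $Q$ over these plays, and it starts at most $L+1$ episodes. By Lem. 8,

$$\sum_tb_t(z_t)\lesssim L^2\sum_{\rm phases}\Big(\frac{Lk}\lambda+DS\Big)\lesssim\frac{L^5C}\lambda+L^4DSC,\qquad n_{\rm ep}\lesssim m+L^3C,$$

where $b_t$ is the bonus at time $t$.

On $E$, Lem. 9 and (4) give (6) with $B_t=2b_t(z_t)$. Combine Lems. 5, 6 and 9, and use $\lambda H\le1$ and $SA\le C$. With probability at least $1-\delta$,

$$\Delta(\mathrm{PCRL},T)\lesssim L^3\lambda HT+\frac{L^5C}\lambda+L^4DSC+Dm.$$

The choice of $\lambda$ gives the theorem. ∎

### 4.4 Completing the regret bound of Thm. 2

We use two standard properties of UCRL2B (Jaksch et al., 2010; Fruit et al., 2020, Secs. 3–4 and App. B.2). Consider an episode that starts at time $t'$, with visit counts $N(z)$ and empirical kernel $\widehat p$.

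- With probability at least $1-\delta/3$, in all episodes, the confidence box of each pair contains $p_z$. Its radius at $s'$ is at most $2\sqrt{\widehat p_z(s')L/N^+(z)}+6L/N^+(z)$. This event does not depend on how the actions are chosen.
- On this event, extended value iteration yields $g\ge g^\star-1/t'$ and a vector $h$ with $sp(h)\le D$. Every played pair $z=(s,a)$ satisfies $g+h(s)\le r(z)+q_zh+1/t'$ for some distribution $q_z$ in its box. Here $h$ is the returned bias multiplied by the aperiodicity coefficient.

Fix $\lambda\le1/(256D)$, which is now used only in the analysis. Suppose $N=N(z)\ge1$. The box gives $\widehat p_z\le2p_z+16L/N$ coordinatewise. The empirical variance $\widehat V$ of $h$ is therefore at most $2\mathbb V_z(h)+16D^2SL/N$. Center $h$ at $\widehat p_zh$ and apply Cauchy-Schwarz on the support of $\widehat p_z$:

$$(q_z-p_z)h\le4\sqrt{\frac{\Gamma(z)L\widehat V}N}+\frac{12DSL}N\le2\lambda\mathbb V_z(h)+\frac L{N^+}\Big(\frac{4\Gamma(z)}\lambda+13DS\Big).$$

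The final bound is trivial when $N=0$. Thus (6) holds with $W_t=4\lambda$, and with $B_t$ equal to $1/t'$ plus the last term above.

The doubling rule allows at most $N^+(z)$ plays of $z$ in an episode. Consequently $1/N^+(z)$ sums to $O(L)$ over the plays of $z$, and $n_{\rm ep}\lesssim m+LSA$. An episode starting at $t'$ lasts at most $t'$ steps, so the terms $1/t'$ also sum to $O(L)$. Lem. 5 gives

$$\Delta(\mathrm{UCRL2B},T)\lesssim\lambda HT+\frac{L^2}\lambda\sum_z\Gamma(z)+L^2DS^2A+Dm.$$

Take $\lambda=\min\{1/(256D),\,L\sqrt{\sum_z\Gamma(z)/(HT)}\}$.

With an unknown stochastic reward, add the width of the reward interval to $B_t$, and apply Azuma's inequality to the realized rewards. This adds $O(\sqrt{LSAT}+L^2SA)$, which the bound absorbs. ∎

## 5 Lower bound

An announced reward that depends on $p$ reveals information about $p$, and the learner can use it. We therefore build rewards that favor one hidden pair but look uniformly random given the past. The ingredients are the holding states of Jaksch et al. (2010), the near-uniform rows of Jin et al. (2020), and weakly correlated signs like those used in fingerprinting arguments (Steinke and Ullman, 2015).

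**Proposition 10.** *Let $S,A,H,T$ be as in Thm. 3. Let $K,d,k$ be integers with $64\le K\le SA/8$ and $1\le d\le S/4$. Assume that either $k=d=1$, or*

$$2^{15}\ln(K+1)\le k\le\min\{d,\sqrt{Kd}\}.\tag{12}$$

*Every algorithm has expected regret $\gtrsim\sqrt{HKkT}$ on some instance with at most $k$ tasks and diameter at most $H$, in which $K$ pairs have $2d$ next states and all other pairs have at most two.*

### 5.1 The instances

Set

$$\ell=\lfloor H/4\rfloor,\qquad\tau=\lfloor T/k\rfloor,\qquad n=\frac\tau\ell,\qquad\rho=\frac14\sqrt{\frac kd},\qquad\varepsilon=\frac1{64\rho}\sqrt{\frac Kn}.$$

For $S_0$ large enough, the assumptions give $\ell\ge\lceil\log_2S\rceil+1$, $n\ge2^{20}$, $\rho\le1/4$ and $\varepsilon^2=Kd/(256nk)\le1/4$.

There are $2d$ *outcome states* $(j,y)$, with $j\le d$ and $y=\pm1$. The other $S'=S-2d$ states are *hubs*, numbered modulo $S'$. Given $\theta\in[-1,1]^{K\times d}$, the transitions are as follows.

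- In an outcome state, every action moves to hub $0$ with probability $1/\ell$ and otherwise stays.
- In hub $x$, actions 1 and 2 move to hubs $2x$ and $2x+1$.
- In hub $x$, action 3 moves with probability $1/\ell$ to an outcome state assigned to $x$, and otherwise stays. Every outcome state is assigned to some hub.
- Among the remaining hub pairs, $K$ are *arms* and the others are self-loops. Arm $a$ moves to $(j,y)$ with probability $(1+\varepsilon y\theta_{a,j})/(2d)$.

Any hub can be reached from any other in $\lceil\log_2S\rceil$ steps. The diameter is therefore at most $3\ell\le H$.

A task lasts $\tau$ steps and is specified by $v\in\{\pm1\}^d$. Its reward is $(1+yv_j)/2$ in state $(j,y)$, it is $0$ for action 3 in a hub, and it is $1/2$ elsewhere. The last reward is kept for the final $T-k\tau<k$ steps.

Let $\mu_a=\frac1d\sum_j\theta_{a,j}v_j$, and let $N_a$ be the number of pulls of arm $a$ during the task. Define $\phi(j,y)=\ell yv_j/2$, and $\phi=0$ on hubs. The quantity $r(z)-\frac12+p_z\phi-\phi(s)$ equals $\varepsilon\ell\mu_a/2$ at arm $a$. It is nonpositive for action 3 in a hub, and zero elsewhere.

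Cycling through arm $a$ takes at most $2\ell$ steps on average, and staying among the hubs has gain $1/2$. Hence $g^\star\ge\frac12+\varepsilon\mu_a/4$ for every $a$. For any random arm $J$, the expected regret of the task is therefore at least

$$\frac{\varepsilon\tau}4\mathbb E\mu_J-\frac{\varepsilon\ell}2\mathbb E\sum_aN_a\mu_a-\ell.\tag{13}$$

The learner must leave an outcome state between two pulls. Conditionally on $\theta$ and everything drawn up to the start of the task, $N=\sum_aN_a$ is thus stochastically dominated by $1+\mathrm{Bin}(\tau,1/\ell)$. Using $(x-n)_+\le x^2/(4n)$, we get, under the same conditioning,

$$\mathbb EN\le2n,\qquad\mathbb E(N-2n)_+\le5/4.\tag{14}$$

### 5.2 Hiding the best arm

We draw $\theta$ at random, so we may assume that the learner is deterministic.

**Lemma 11.** *There are a prior on $\theta$ and an adversary such that each task has a uniformly distributed arm $J$ with the following properties.*

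1. *$\mathbb E\mu_J\ge\rho/2$.*
2. *The variable $\zeta=\max_a(\mu_a-\rho\mathbf 1\{a=J\})_+$ satisfies $\mathbb E\zeta\le\rho/32$.*
3. *Let $\mathbb P_a$ be the law of the observations up to the end of the task, given $J=a$. There is a law $\mathbb P_0$ with $\mathbb E_0N\le2n$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\varepsilon^2\rho^2\,\mathbb E_0N_a$ for all $a$.*

*Proof.* If $k=d=1$, take $v=1$ and $\theta_a=\rho\mathbf 1\{a=J\}$, and let $\mathbb P_0$ correspond to $\theta=0$. Then $\mu_J=\rho$ and $\zeta=0$. Each pull of $a$ contributes $-\frac12\ln(1-\varepsilon^2\rho^2)\le\varepsilon^2\rho^2$ to the divergence.

Now assume (12). Let the $\theta_{a,j}$ be independent uniform signs. We include the hidden arms of earlier tasks among the observations, which can only help the learner. At the start of a task, let $\bar\theta$ be the posterior mean of $\theta$. The adversary draws $J$ uniformly, and then draws the $v_j$ independently with

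$$\mathbb P(v_j=y\mid\theta,J,\text{past})=\tfrac12\big(1+\rho y(\theta_{J,j}-\bar\theta_{J,j})\big).\tag{15}$$

Consider an observer who is told $J$ at the start of each task. Between tasks, this observer has the same information as the learner. Each $v_j$, and each transition from an arm, multiplies the observer's likelihood by a function of a single coordinate of $\theta$. The posterior is therefore always a product measure. By Bayes' rule:

- Observing $v_j$ changes $\bar\theta_{J,j}$ by $\rho v_j(1-\bar\theta_{J,j}^2)$, which is at most $\rho$ in absolute value.
- A transition from arm $a$ to $(j,y)$ changes $\bar\theta_{a,j}$ by $\varepsilon y(1-\bar\theta_{a,j}^2)/(1+\varepsilon y\bar\theta_{a,j})$, which is at most $2\varepsilon$ in absolute value.

*Property 1.* The posterior means are martingales started at $0$. By orthogonality of increments and (14), at the start of any task,

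$$\sum_{a,j}\mathbb E\bar\theta_{a,j}^2\le kd\rho^2+8\varepsilon^2nk=\frac{k^2}{16}+\frac{Kd}{32}\le\frac{Kd}2.$$

By (15), $\mathbb E\mu_J=\frac\rho{Kd}\sum_{a,j}\mathbb E(1-\bar\theta_{a,j}^2)\ge\rho/2$.

*Property 2.* Condition on the past and on $J$. For each $a$, the signs $\theta_{a,j}v_j$ are independent over $j$. Their means are $0$ if $a\ne J$, and at most $\rho$ if $a=J$. Hoeffding's lemma and the usual maximal inequality give $\mathbb E\zeta\le\sqrt{2\ln(K+1)/d}$. By (12), this is at most $\rho/32$.

*Property 3.* Let $\mathbb P_0$ describe the same process, except that the current $v$ is uniform and independent of $\theta$ and the past. On the joint space of $\theta$ and the observations, the density of $\mathbb P_a$ with respect to $\mathbb P_0$ is

$$\prod_j\big(1+\rho v_j(\theta_{a,j}-\bar\theta_{a,j})\big),$$

where $\bar\theta$ is taken at the start of the task. The posterior under $\mathbb P_0$ remains a product measure. The density on the observations alone is therefore $\prod_j(1+\rho v_j\chi_j)$, where $\chi_j$ is the change in the $\mathbb P_0$-posterior mean of $\theta_{a,j}$ during the task.

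The martingale property gives $\mathbb E_0[v_j\chi_j]=0$ and $\sum_j\mathbb E_0\chi_j^2\le4\varepsilon^2\mathbb E_0N_a$. Finally, $|\rho\chi_j|\le1/2$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. This proves the bound on the divergence. ∎

### 5.3 Completing the lower bound of Thm. 3

*Proof of Prop. 10.* Apply Pinsker's inequality to $\min\{N_a,2n\}$ and average over $a$. By (14), Lem. 11 and Jensen's inequality,

$$\mathbb EN_J\le\frac{2n}K+4n\varepsilon\rho\sqrt{\frac nK}+\frac54\le\frac n{32}+\frac n{16}+\frac n{32}=\frac n8.$$

It follows that

$$\mathbb E\sum_aN_a\mu_a\le\rho\,\mathbb EN_J+2n\,\mathbb E\zeta\le\frac{3\rho n}{16}.$$

By (13), each task has expected regret at least $\varepsilon\rho\tau/32-\ell=\ell(\sqrt{Kn}/2048-1)$. The leftover steps contribute at least $-k$. Since $Kn\ge2^{26}$, the total is at least

$$\frac{k\ell\sqrt{Kn}}{4096}\gtrsim\sqrt{HKkT}.$$

Some value of $\theta$ does at least as well as this average. ∎

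*Proof of Thm. 3.* Let $i$ maximize $i\kappa_i$, where $\kappa_i$ is the $i$-th term of (1). Then $C_m\le i\kappa_i(1+\ln(SA))$.

Suppose first that $i<512$ or $\kappa_i<2^{19}\ln(SA)$. Then $C_m\lesssim SA\ln^2(SA)$. Prop. 10 with $k=d=1$ and $K=\lfloor SA/8\rfloor$ gives the result.

Otherwise, take $K=\lfloor i/8\rfloor$, $d=\lfloor\Gamma_i/4\rfloor$ and $k=\lfloor\kappa_i/8\rfloor\le m$. We have $k\ge2^{15}\ln(K+1)$, $k\le d$ and $k^2\le i\Gamma_i/64\le Kd$, so (12) holds. The instance respects the support constraints, because $K\le i$, $2d\le\Gamma_i$ and $\Gamma_{SA}\ge2$. Prop. 10 gives expected regret $\gtrsim\sqrt{Hi\kappa_iT}$, which completes the proof. ∎

## A Confidence bounds: Proof of Lemma 7

Given the history at any time, the subsequent transitions from $z$ are i.i.d. with law $p_z$. We extend this sequence with independent samples beyond the last visit. The event $E$ is the intersection of the three events below.

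**Coordinates.** By Audibert et al. (2009, Thm. 1), the empirical distribution $\widehat p$ of $n$ samples satisfies

$$|p_z(s')-\widehat p(s')|\le\sqrt{2\widehat p(s')L/n}+3L/n$$

for a given $s'$, with probability at least $1-3e^{-L}$. We require this for all $z$, all $s'$ and all blocks of consecutive samples among the first $T$. The failure probability is at most $3S^2AT^2e^{-L}=3\delta/8$.

On this event, $p_z(\widehat{\mathcal S}^c)\le3SL/n$. Since

$$(p_z-\widehat p)h=\langle\xi,\bar h\rangle+\sum_{s'\notin\widehat{\mathcal S}}p_z(s')\big(h(s')-\widehat ph\big),$$

the first part of (9) follows. We also have $\widehat p\le2p_z+8L/n$ coordinatewise. Together with $\|\bar h\|^2\le\widehat p(h-p_zh)^2$, this gives the second part.

On $\widehat{\mathcal S}$ we have $\widehat p\ge1/n$. Hence $|p_z-\widehat p|\le4L\sqrt{\widehat p/n}$ and $p_z\le5L\widehat p$ on that set. For $\varphi\in\mathbb H$ we have $\langle\xi,\varphi\rangle=(p_z-\widehat p)\varphi$, so Cauchy-Schwarz gives

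$$\|\xi\|^2\le\sum_{s'\in\widehat{\mathcal S}}\frac{(p_z(s')-\widehat p(s'))^2}{\widehat p(s')}\le\frac{16L^2|\widehat{\mathcal S}|}n.$$

This is the first part of (10).

**Directions.** We follow the argument of Catoni (2012). The function $\psi(x)=\max\{-1,\min\{x,1\}\}$ is odd and satisfies $e^{\psi(x)}\le1+x+x^2$ on $\mathbb R$.

Condition on the history at the creation of $e_j$, and fix $l\ge1$. Let $Y_1,\dots,Y_l$ be the values of $e_j$ at the next $l$ states reached from $z$. Then

$$\mathbb E\exp\Big(\pm\sum_{l'\le l}\psi(Y_{l'}/\sqrt l)\Big)\le\exp\big(\pm\sqrt l\,p_ze_j+p_ze_j^2\big).$$

By Markov's inequality, the clipped average of these $l$ values is within $(p_ze_j^2+L)/\sqrt l$ of $p_ze_j=\langle\xi,e_j\rangle$, with probability at least $1-2e^{-L}$. A pair creates at most one direction per step. A union bound over pairs, creation times and $l\le T$ gives failure probability at most $2SAT^2e^{-L}\le\delta/4$.

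On the first event, $p_ze_j^2\le5L\|e_j\|^2=5L$. Hence

$$|\widehat c_j-\langle\xi,e_j\rangle|\le\frac{6L}{\sqrt{n_j^+}}.$$

This includes the case $n_j=0$, since $|p_ze_j|\le\sqrt{5L}$. Summing the squares gives the second part of (10).

**Task-wise pairs.** The vector $h_t^\star$ is fixed when its task is announced, before any sample used by $\widehat p$ is drawn. Apply Prop. 4 with $\gamma=\lambda$ and both signs. Take a union bound over pairs, starting times and $n\le T$. This gives (11), with failure probability at most $2SAT^2e^{-L}\le\delta/4$.

The three failure probabilities sum to at most $7\delta/8$. ∎
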